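# Near-Minimax Online Control of Client Selection and Gradient Compression for High-Dimensional Non-IID Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning (FL) saves uplink time by choosing which clients transmit and how strongly each one compresses. We ask what accuracy any such policy can guarantee by a deadline for smooth nonconvex losses. We assume exact local gradients, a free downlink, a known metric bounding the pairwise gradient dissimilarities, and an uplink that can be reassigned in every time slot. Bandwidth, interference, availability and computation delays follow an arbitrary fixed trace. We define a quantity $\mathcal E$ by cutting time into windows and the clients into groups. If the model dimension is at least twice the number of clients, an online protocol reaches expected gradient norm $\tilde O(\mathcal E)$. Conversely, every protocol has worst-case error $\tilde\Omega(\mathcal E)$, even if it knows the future trace and uses arbitrary encoders and local steps. The converse requires a sufficiently large dimension, and two client sets, each of weight at least $1/4$, at distance $\Omega(\mathcal E)$.

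## I. Introduction

In FL, a parameter server (PS) trains a model with clients that keep their data. Three obstacles slow this process. *(1) Scarce uplink.* A gradient has many coordinates, and few clients can transmit at once. *(2) Changing networks.* A fast link may later become slow or vanish. *(3) Unequal clients.* Clients differ in speed and in data, so a straggler can be ignored only if others can stand in for it.

Jiang et al. [1] address all three with FedCG. It selects a representative cohort through a facility-location objective and fits each member's compression ratio to its resources. For strongly convex losses, their bound is $O(1/K)$ after $K$ rounds, plus a selection error and a compression error. It does not say how much of this error is unavoidable. We therefore ask: *given the similarities between clients and the behavior of the network, what is the best accuracy attainable by a deadline, and can it be attained without seeing the future?*

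There are three difficulties. *First*, a lower bound must count bits, so that it covers data-dependent encoders such as Top-$k$ with error feedback. *Second*, several slow clients can jointly replace a similar one, so links cannot be valued separately. *Third*, the freshness that a gradient estimate needs interacts with the order in which links become available.

Our contributions concern $N$ clients with $L$-smooth nonconvex losses on $\mathbb R^d$ and initial gap $\Delta$. They use the model of Section III: exact gradients, bounded initial gradients, known dissimilarity bounds, free broadcast, and slot-by-slot uplink assignment.

- We define a *cut value* $\mathcal E$ for every dissimilarity metric, weighting and network trace.
- We prove that every protocol has error $\tilde\Omega(\varepsilon_0)$, where $\varepsilon_0=\min\{\mathcal E/2,\rho_0\}$, provided $d\ge\tilde\Omega(N+L\Delta/\varepsilon_0^2)$. Here $\rho_0$ is the largest distance between two client sets of weight at least $1/4$ (Theorem 1).
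- We give an online protocol with error $\tilde O(\mathcal E)$ whenever $d\ge2N$ (Theorem 2). Where the bounds match, it is within polylogarithmic factors of the best clairvoyant protocol on the same trace, with no extra time or bandwidth.

Section II discusses earlier work, and Section III formulates the problem. Section IV proves the lower bound, and Section V designs the protocol. Section VI evaluates $\mathcal E$ on examples, and Section VII concludes.

## II. Related Work

One line of work designs selection rules and compressors. Facility-location selection comes from coresets [2] and was brought to FL in [3]. Other selection rules account for latency [4] or intermittent availability [5]. Compression has been combined with variance reduction [6] and adapted to correlations between clients [7], [8]. These papers do not characterize the optimum over all joint policies.

A second line proves optimal time complexities. Shadowheart SGD [9] treats unequal computation and communication speeds with homogeneous data. Tyurin treats arbitrary computation dynamics without communication cost [10], and static networks with limited bandwidth [11]. These results allow stochastic gradients, which ours do not. Their lower bounds concern zero-respecting methods and have no pairwise similarity structure. The bound in [11] also requires data-independent sparsifiers, and that paper names general algorithms and compressors as an open direction. For finite sums, Peng, Tang and Jia [12] prove the optimal query bound under individual smoothness. They hide directions in an average of components and balance the cost of revealing them against the number of stages. We use the same balance, but we count bits and vary the scale from stage to stage.

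Several other ingredients are borrowed. The lower bound uses chain functions [13], smoothed progress indicators [14], disjoint bumps [15], the rectangle property [16], and a density inequality [17]. The protocol uses padded partition trees [18], multilevel differences [19], max-weight scheduling [20], and normalized descent with gradient differences [21] arranged dyadically [22]. To our knowledge, the cut value and the two matching bounds are new.

## III. Preliminaries and Problem Formulation

### A. Federated Learning Basics

The clients form the set $\mathcal N=\{1,\dots,N\}$ and have weights $p_i\ge0$ summing to one. The objective is $F=\sum_ip_iF_i$ on $\mathbb R^d$, and $d\ge2N$ throughout. A pseudometric $\rho$ on $\mathcal N$ describes the data heterogeneity. The parameters $p,\rho,L,\Delta$ are known.

**Assumption 1.** Each $\nabla F_i$ is $L$-Lipschitz.

**Assumption 2.** $F(0)-\inf F\le\Delta$, and $\|\nabla F_i(0)\|^2\le L\Delta$ for all $i$.

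**Assumption 3.** $\|\nabla F_i(x)-\nabla F_j(x)\|\le\rho(i,j)$ for all $i,j,x$.

We write $p(A)=\sum_{i\in A}p_i$ and $\langle p,f\rangle=\sum_ip_if(i)$. The distance between sets is the minimum distance between their members, and $\rho(i,\emptyset)=\infty$. The letter $C$ denotes absolute constants.

### B. Network and Protocol Model

Time consists of slots $1,\dots,T$, short enough that a client uploads at most one bit per slot. A *trace* is fixed independently of the losses and of the protocol's randomness. It has two parts.

**(1) Uplink.** In slot $t$, the PS picks a rate vector $r_t$ from a finite nonempty set $\mathcal R_t\subseteq[0,1]^N$. Client $i$ delivers one bit whenever $\lfloor\sum_{t'\le t}r_{i,t'}\rfloor$ increases. For example, if client $i$ has bandwidth $C_i^t$ and at most $M$ clients upload at once, then
$$\mathcal R_t=\{(C_i^t\mathbf 1[i\in S])_i:\ |S|\le M\}.\tag{1}$$

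**(2) Computation.** At the start of any slot $t$, each client may launch a *job* of up to $H\ge2$ adaptively chosen evaluations of $(F_i,\nabla F_i)$. What the job learns can be used outside it from slot $e_i(t)\in[t,\infty]$ onward. The function $e_i$ is nondecreasing.

A *protocol* chooses the rates, and finally an output $\hat x$, from the received bits and a shared random seed. The PS broadcasts for free. Each client's queries and bits are arbitrary measurable functions of what it knows.

A *clairvoyant* protocol knows the entire trace. An *online* protocol sees only the current and past sets $\mathcal R_t$ and which jobs have finished. It does not know $T$.

### C. Problem Formulation

We minimize the worst case of $\mathbb E\|\nabla F(\hat x)\|$ under Assumptions 1–3. For a group $A\subseteq\mathcal N$ and a height $g>0$, let
$$Q_g(A)=\sum_{i\in A}p_i\min\{g,\rho(i,\mathcal N\setminus A)\}.$$
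This is the facility-location cost, truncated at $g$, of selecting everyone outside $A$.

A *window* $I$ is an interval of slots, and a *schedule* on $I$ is a choice of $r_t\in\mathcal R_t$ for each $t\in I$. The *fresh service* that it gives to $A$ is
$$b(A)=\sum_{i\in A}\ \sum_{t\in I,\ t\ge e_i(\min I)}r_{i,t}.$$
Call $A$ *starved* if $b(A)<d$. Define
$$\Phi_g(I)^2=\max_{\text{partitions }\mathcal P\text{ of }\mathcal N}\ \ \min_{\text{schedules on }I}\ \sum_{A\in\mathcal P\text{ starved}}Q_g(A)^2.\tag{2}$$
The *cut value* of the trace is
$$\mathcal E=\sup\ \min\Big\{\min_k\Phi_{g_k}(I_k),\ \frac{L\Delta}{\sum_kg_k}\Big\}.\tag{3}$$
The supremum is over all partitions of $\{1,\dots,T\}$ into windows $I_k$ and all heights $g_k>0$.

We always have $\Phi_g\le g$. Equality holds for a single slot, because the group $\mathcal N$ is then starved. Hence $\sqrt{L\Delta/T}\le\mathcal E\le\sqrt{L\Delta}$.

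## IV. Convergence Analysis

This section shows that no protocol converges much faster than the cut value allows. Let $\rho_0$ be the maximum of $\rho(B_1,B_2)$ over sets with $p(B_1),p(B_2)\ge1/4$, and fix a maximizing pair. Put $\varepsilon_0=\min\{\mathcal E/2,\rho_0\}$.

**Assumption 4** (lower bound only). We have $\varepsilon_0>0$ and, for a sufficiently large absolute constant $C$,
$$d\ge C\,(N+L\Delta/\varepsilon_0^2)\log^3(dTH).$$

Set $J=\lceil\log_2(L\Delta/\varepsilon_0^2)\rceil+2=O(\log d)$ and $m=\lfloor d/(4J)\rfloor\ge N$.

The hard objective will be a chain of stages. To leave a stage, a client must locate a vector that is shared among groups with too little service. We first choose these groups.

**Lemma 1.** There are stages $l=0,\dots,K-1$ whose windows, some of them empty, partition $\{1,\dots,T\}$ in order. Each stage has a scale $R_l\in\{1,2,4,\dots,2^{J-1}\}$, disjoint groups $A$ with functions $\beta_A\ge0$ vanishing outside $A$, and a function $\gamma_l\ge0$ with $\langle p,\gamma_l\rangle=1$. They satisfy the following.

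(a) $\sum_lR_l=O(J^2L\Delta/\varepsilon_0^2)$, and consecutive scales differ by at most a factor of two.

(b) The functions $\beta_A$ and $\gamma_l$ are at most $64R_l$ and are $(64/\varepsilon_0)$-Lipschitz for $\rho$.

(c) Stage 0 has an empty window. Every stage with an empty window has no groups and has $\gamma_l\equiv1$.

(d) In every other stage, the numbers $q_A=\langle p,\beta_A\rangle$ satisfy $\sum_Aq_A^2=1$. For every schedule on its window and every $i$ with $\gamma_l(i)>0$,
$$\sum_{A\not\ni i,\ b(A)<2m}q_A^2\ge\tfrac12.$$

*Proof.* By (3), there are windows $I_k$ with $\Phi_{g_k}(I_k)\ge\varepsilon_0$ and $\sum_kg_k\le L\Delta/\varepsilon_0$. Fix $k$, write $g=g_k\ge\varepsilon_0$, and take a maximizing partition in (2). Give each group the *mass* $Q_g(A)^2$.

*Subdividing $I_k$.* A group is *alive* while it has fewer than $n_0=\lceil d/m\rceil=O(J)$ credits. Initially there are no credits. Let $W^2$ be the total alive mass. Take the shortest prefix of the remaining time on which some schedule gives fresh service at least $m$ to alive groups of total mass at least $W^2/4$. Make this prefix a stage, give each of those groups one credit, and repeat. If there is no such prefix, the remaining time is the last stage.

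Concatenating the chosen schedules gives every dead group service at least $d$ that is fresh for $I_k$, since the $e_i$ are nondecreasing. Therefore $\varepsilon_0^2\le W^2\le g^2$ at all times. While $W^2$ lies in a range $(X/2,X]$, each cut credits mass at least $X/8$, so there are at most $8n_0$ cuts. Thus $I_k$ yields $O(J^2)$ stages. Give each the power of two $R\in[g/\varepsilon_0,2g/\varepsilon_0)$.

Fix a stage, with the alive groups and $W$ as at its start. One slot gives total service at most $N\le m$. By minimality of the prefix, under any schedule the alive groups with $b(A)\ge2m$ have total mass below $W^2/4$.

*Choosing the functions.* Let $f_A=\min\{g,\rho(\cdot,\mathcal N\setminus A)\}$, so that $\langle p,f_A\rangle=Q_g(A)$. If every alive group has mass at most $W^2/4$, use the alive groups with $\beta_A=f_A/W$ and $\gamma_l\equiv1$. Then (b) and (d) hold.

Otherwise some alive $A$ has $Q_g(A)>W/2\ge\varepsilon_0/2$, and no schedule gives it service $2m$. Put $\omega=\varepsilon_0/8$.

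- If $p(\{f_A\le\omega\})\ge1/8$, let $f=(f_A-2\omega)_+$ and $h=\min\{\omega,(2\omega-f_A)_+\}$.
- Otherwise, let $f=\min\{f_A,(\omega-\rho(\cdot,B_1))_+\}$ and $h=(\omega-\rho(\cdot,B_2))_+$. In this case $p(B_1\cap\{f_A>\omega\})\ge1/8$.

In both cases $f$ and $h$ are 1-Lipschitz, are at most $g$, have disjoint supports, and have $p$-mean at least $\omega/8$. The support of $f$ lies in $A$. Use this support as the only group, with $\beta=f/\langle p,f\rangle$ and $\gamma_l=h/\langle p,h\rangle$. Again (b) and (d) hold.

Finally, surround each stage by empty stages whose scales double from 1 up to $R$ and then halve back to 1. This multiplies $\sum_lR_l$ by a constant and gives (a) and (c). ∎

The next lemma lets many stages reuse the same coordinates without losing smoothness.

**Lemma 2.** Let finitely many functions $a_j$ with values in $[0,1]$ depend on disjoint blocks of variables. Suppose that $\|\nabla a_j\|^2\le Ca_j$ and that $\nabla a_j$ is $C$-Lipschitz. Put
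$$\pi_j=\prod_{k>j}(1-a_k),\qquad S=\sum_ja_j\pi_jE_j.$$
If $|E_j|\le B$ for all $j$, then $|\partial S/\partial a_j|\le2B$. If also $\|\nabla E_j\|\le B$, then $\|\nabla S\|=O(B)$. If in addition each $\nabla E_j$ is $B$-Lipschitz, then $\nabla S$ is $O(B)$-Lipschitz.

*Proof.* For $j<k$, let $\pi_{jk}=\prod_{l>j,\,l\ne k}(1-a_l)$. In independent trials with success probabilities $a_j$, the last success is $j$ with probability $a_j\pi_j$. The last two successes are $j,k$ with probability $a_ja_k\pi_{jk}$. Hence each of these two families sums to at most one. The function $S$ is multilinear in the $a_j$, and differentiation gives
$$|\partial S/\partial a_j|\le2B\pi_j,\qquad|\partial^2S/\partial a_j\partial a_k|\le2B\pi_{jk}.$$

Differentiate along a unit vector with blocks $h_j$, so that $|a_j'|\le C\sqrt{a_j}\|h_j\|$. By Cauchy–Schwarz, both $\sum_j|a_j'|\pi_j$ and $\sum_{j<k}|a_j'a_k'|\pi_{jk}$ are $O(1)$. Also $\sum_j|a_j''|=O(1)$ almost everywhere. The product rule now gives $|S'|=O(B)$ and, almost everywhere, $|S''|=O(B)$. For the mixed terms we use the bound on $\partial S/\partial a_j$ with $E_j'$ in place of $E_j$. ∎

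**The hard instance.** Let $r_0=1/80$. We use three fixed maps.

- $\chi(x)=\cos^2(\pi\|x\|/(2r_0))$ for $\|x\|\le r_0$, and $\chi(x)=0$ otherwise. It satisfies $\|\nabla\chi\|=(\pi/r_0)\sqrt{\chi(1-\chi)}$.
- $\psi(x)=e^{-\|x\|^2}$.
- $\phi(y)=\eta(\|y\|)\,y/\|y\|$, where $\eta$ is smooth, $0\le\eta'\le1$, $\eta(t)=t$ on $[0,4]$, and $\eta$ is constant on $[5,\infty)$.

Their values, their derivatives and the Lipschitz constants of their derivatives are $O(1)$ in every dimension.

The *class* of stage $l$ is the pair $(R_l,\ l\bmod2)$. Each class $\tau$, with scale $R_\tau$, has a variable $y_\tau\in\mathbb R^m$. There are also variables $s_1,\dots,s_K\in\mathbb R^n$, where $n=\lceil C\log(dTH)\rceil$. Assumption 4 gives $2Jm+Kn\le d$ and $K\le m$. The remaining coordinates are unused. Put $R_K=R_{K-1}$, $\bar s_l=s_l/R_l$ and $\bar y_\tau=y_\tau/R_\tau$.

Draw independently a *key* $v_l$ uniform on $\{1/2\le\|v\|\le1\}\subset\mathbb R^n$ for each $1\le l\le K$. For each group of each stage, draw an independent *share* $z_A$ uniform on the unit ball of $\mathbb R^m$. With sums over the groups of stage $l$, let
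$$\zeta_{i,l}=\sum_A\beta_A(i)z_A,\qquad u_l=\sum_ip_i\zeta_{i,l}=\sum_Aq_Az_A.$$
Define $c_0=1$, $c_l=\chi(\bar s_l-v_l)$ and $a_l=c_l(1-c_{l+1})$. Let $w_l=a_l\prod_j(1-a_j)$, where $j$ ranges over the later stages in the class of $l$. For a stage $l$ of class $\tau$, put
$$E_{i,l}=\langle\zeta_{i,l},\phi(\bar y_\tau)\rangle+\gamma_l(i)\,\chi(\bar y_\tau-u_l)\,\psi(\bar s_{l+1}-v_{l+1}).$$
We call the second term the *gate* of stage $l$. Finally, let
$$G_i=\sum_\tau\frac{R_\tau}{2}\|\bar y_\tau\|^2+\sum_{l=1}^KR_l\Big[\tfrac12(\|\bar s_l\|-1)_+^2-67c_l\Big]-\sum_{l=0}^{K-1}R_lw_lE_{i,l},\tag{4}$$
and $G=\sum_ip_iG_i$.

**Lemma 3.** Each $\nabla G_i$ is $O(J)$-Lipschitz, $\|\nabla G_i(0)\|=O(1)$, and $\|\nabla G_i-\nabla G_j\|=O(J\rho(i,j)/\varepsilon_0)$. If all $\|u_l\|\le2$, then $G(0)-\inf G=O(\sum_lR_l)$, and $\|\nabla G\|\ge\delta$ wherever $c_K<1/2$, for an absolute constant $\delta>0$.

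*Proof.* The first two sums in (4) are $O(1)$-smooth. Fix a class of scale $R$ and use the variables $x/R$. Its functions $a_l$ depend on disjoint blocks, because its stages have equal parity, and they satisfy the hypotheses of Lemma 2.

By Lemma 1(b), we may apply Lemma 2 to $E_{i,l}$ with $B=O(R)$. In the original variables, this class therefore contributes smoothness $R\cdot O(R)/R^2=O(1)$. We may also apply it to $E_{i,l}-E_{j,l}$ with $B=O(\rho(i,j)/\varepsilon_0)$, which gives gradient dissimilarity $O(\rho(i,j)/\varepsilon_0)$. There are at most $2J$ classes.

Near the origin, $c_l=0$ for all $l\ge1$. Only stage 0 is then active, and it has no shares. So $\|\nabla G_i(0)\|=O(1)$.

Now assume that all $\|u_l\|\le2$. The function $G$ is (4) with $\zeta_{i,l}$ replaced by $u_l$ and $\gamma_l(i)$ by 1. Its stage terms are at most 11 in absolute value, which gives the bound on the gap.

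Suppose that $\|\nabla G\|<\delta$ and $c_K<1/2$ at some point. Lemma 2 gives
$$\partial G/\partial c_l\le-67R_l+22(R_l+R_{l-1})\le-R_l.$$
Thus $\nabla_{s_l}G$ is the sum of $(\|\bar s_l\|-1)_+\bar s_l/\|\bar s_l\|$ and a nonnegative multiple of $\bar s_l-v_l$. If $\tau$ is the class of stage $l-1$, the second vector has length at least
$$\|\nabla\chi(\bar s_l-v_l)\|+\tfrac12w_{l-1}\,\chi(\bar y_\tau-u_{l-1})\,\|\nabla\psi(\bar s_l-v_l)\|.\tag{5}$$
The two vectors have nonnegative inner product because $\|v_l\|\le1$. Consequently $\|\bar s_l\|\le2$ for all $l$, and $\sum_lc_l(1-c_l)\le\delta^2$.

Let $l<K$ be the last index with $c_l\ge1/2$. Then
$$w_l\ge1-(1-c_l)-\sum_{j>l}c_j\ge1-2\delta^2.$$
For the variable $y$ of its class, it follows that
$$\nabla_yG=\bar y-D\phi(\bar y)u_l-\psi(\bar s_{l+1}-v_{l+1})\nabla\chi(\bar y-u_l)+O(\delta^2).$$
If $\|\bar y\|>4$, the gate term vanishes and $\|D\phi\|\le1$, so this vector has norm at least $2-O(\delta^2)$. That is impossible for small $\delta$.

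Hence $\|\bar y\|\le4$, and the vector is $t(\bar y-u_l)+O(\delta^2)$ for some $t\ge1$. For small $\delta$ we obtain $\|\bar y-u_l\|\le r_0/2$, so $\chi(\bar y-u_l)\ge1/2$. Since $c_{l+1}<1/2$, we also have $r_0/2<\|\bar s_{l+1}-v_{l+1}\|\le3$. Expression (5) at index $l+1$ is then at least a positive absolute constant. This is a contradiction for small $\delta$. ∎

We use the following theorem of Bobkov and Chistyakov [17, Theorem 1]. Let $X_k$ be independent random vectors in $\mathbb R^m$, and let $\mathsf M$ denote the essential supremum of the density. Then
$$\mathsf M\Big(\sum_kX_k\Big)^{-2/m}\ge\frac1e\sum_k\mathsf M(X_k)^{-2/m}.\tag{6}$$

**Lemma 4.** Run any clairvoyant protocol on the random losses $G_i$. With probability at least $1/2$, all $\|u_l\|\le2$ and the output has $c_K=0$.

*Proof.* Fix the protocol's seed. Obtain $G_i^{(l)}$ from (4) by setting $c_j\equiv0$ for $j>l$ and deleting the gate of stage $l$. In the *ideal run*, jobs launched in the window of stage $l$ are answered using $G_i^{(l)}$. Extend the protocol arbitrarily to inconsistent answers.

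A query of client $i$ in such a job is a *key hit* if $\|\bar s_j-v_j\|<r_0$ for some $j>l$. It is a *gate hit* if $\gamma_l(i)>0$ and $\|\bar y_\tau-u_l\|<r_0$, where $\tau$ is the class of $l$. At every other query, $G_i^{(l)}$ and $G_i$ have the same value and gradient. So if the ideal run has no hit, it equals the real run.

There are at most $NHT$ queries. Up to the end of stage $l$, the ideal run is independent of the keys $v_j$ with $j>l$, and its final output is independent of $v_K$. Hence the probability of a key hit, or of $c_K>0$ at the output, is at most $2(NHT+1)Kr_0^n$.

For gate hits, fix a stage with a nonempty window $I$. Condition on all randomness except its shares. Let $\Pi$ be the transcript of all bits up to the end of $I$. It determines the schedule. Given $\Pi$, each client's behavior depends on at most the share of its own group. The shares that produce $\Pi$ therefore form a product set $\prod_AZ_A(\Pi)$. Conditional on $\Pi$, they are independent and uniform on these factors.

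Fix all shares except $z_A$. The transcript is then determined by the bits that the clients $i\in A$ send in slots $t\ge e_i(\min I)$. If $b(A)<2m$, there are fewer than $2m+N\le3m$ such bits, which allows at most $2^{3m}$ transcripts. Thus the probability that $b(A)<2m$ and $Z_A(\Pi)$ fills less than a $2^{-4m}$ fraction of the ball is at most $2^{-m}$. Exclude this event for all groups and stages, at a total cost of $KN2^{-m}$.

Take $i$ with $\gamma_l(i)>0$. Condition on $\Pi$ and on the share of the group containing $i$, if there is one. The queries in the jobs that $i$ launches in $I$ are now fixed. Let $V$ be the volume of the unit ball. Each group counted in Lemma 1(d) has a share with conditional density at most $16^m/V$. By (6), $u_l$ has conditional density at most $(512e)^{m/2}/V$. Each query is therefore a gate hit with probability at most
$$(r_0\sqrt{512e})^m\le2^{-m}.$$

Finally, $\|u_l\|^2\le1+\sum_{A\ne A'}q_Aq_{A'}\langle z_A,z_{A'}\rangle$. The sum has mean zero and variance at most $2/m$. By Chebyshev's inequality, some $\|u_l\|$ exceeds 2 with probability at most $2K/(9m)\le2/9$. By Assumption 4 and the choice of $n$, the other failure probabilities total less than $1/4$. ∎

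**Theorem 1.** Under Assumption 4, for every protocol, including a clairvoyant one, there are losses satisfying Assumptions 1–3 such that
$$\mathbb E\|\nabla F(\hat x)\|\ge\frac{\min\{\mathcal E,\rho_0\}}{C\log^2d}.$$

*Proof.* Take $L_1=L/(C_1J)$, $\varepsilon_1=\varepsilon_0/(C_2J^2)$ and
$$F_i(x)=\frac{\varepsilon_1^2}{L_1}\,G_i(L_1x/\varepsilon_1).$$
This scaling multiplies smoothness by $L_1$ and gradients by $\varepsilon_1$. If all $\|u_l\|\le2$, Lemmas 1 and 3 bound the gap by $O(C_1\Delta/(C_2^2J))$. Choose $C_1$ large, and then $C_2$ large. Lemma 3 then gives Assumptions 1–3 whenever all $\|u_l\|\le2$.

By Lemmas 3 and 4, with probability at least $1/2$ the instance is admissible and $\|\nabla F(\hat x)\|\ge\delta\varepsilon_1$. By averaging, some fixed admissible instance has expected error at least $\delta\varepsilon_1/2$. ∎

**Remark.** The role of $\rho_0$ is to force cooperation. If $\rho\equiv0$, one client can train alone and upload the result once. Lemma 1(d) prevents this, because any client that can see a gate lacks much of the vector needed to reach it.

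## V. Algorithm Design

We now attain the cut value online. We describe the training loop, then its selection and compression components, and then prove the guarantee.

### A. Joint Optimization Process

The basic operation is $\mathrm{Agg}(\theta;g,\varepsilon)$, with $g\ge\varepsilon$. At its start, each client launches a job that computes a vector $\theta_i$, where
$$\|\theta_i\|\le g,\qquad\|\theta_i-\theta_j\|\le2\rho(i,j).$$
A client is *ready* once this job has finished. The operation runs for a number of slots that depends on the trace, and it returns an estimate of $\sum_ip_i\theta_i$.

> **Algorithm 1: Online training.** For runs $\nu=0,1,2,\dots$:
>
> 1. Set $\varepsilon=\varepsilon^{(\nu)}=2^{-\nu}\sqrt{L\Delta}$, $K=4^\nu$ and $x_0=0$.
> 2. Set $\xi_0=\mathrm{Agg}((\nabla F_i(0))_i;\sqrt{L\Delta},\varepsilon)$.
> 3. For $k=1,\dots,K-1$:
>    - Set $x_k=x_{k-1}-(\varepsilon/L)\,\xi_{k-1}/\|\xi_{k-1}\|$, using any unit direction if $\xi_{k-1}=0$.
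>    - Let $h$ be the largest power of two dividing $k$.
>    - Set $\xi_k=\xi_{k-h}+\mathrm{Agg}((\nabla F_i(x_k)-\nabla F_i(x_{k-h}))_i;h\varepsilon,\varepsilon)$.
> 4. Store a uniformly random one of $x_0,\dots,x_{K-1}$.
>
> When time ends, output the last stored point, or $0$ if there is none.

In the next two subsections, $g$ and $\varepsilon$ are fixed, and $\tilde O$ hides powers of $\log(dg/\varepsilon)$.

Inside $\mathrm{Agg}$, each ready client transmits a prefix of an infinite sequence of *probes*. A probe has a fixed length of $B=\tilde O(1)$ bits. Selection determines the prefix lengths, and compression determines the contents. For a set $v$ of clients, $n_v$ denotes the number of complete probes received from its members.

### B. Client Selection Strategy

**Similarity trees.** Put $\rho'(i,j)=\min\{g,\max\{\rho(i,j),\varepsilon\}\}$ for $i\ne j$. This is a metric.

We use the padded decomposition theorem (see [18, Lemma 3.1]). For every $N$-point metric and every $D>0$, there is a random partition into sets of diameter at most $D$ that splits any given ball of radius $t$ with probability at most $Ct\log(2N)/D$.

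Let $D_j=2^{-j}g$ for $0\le j\le J'=\lceil\log_2(g/\varepsilon)\rceil+1$. Start from $\{\mathcal N\}$ at level 0, and refine successively by such partitions at the scales $D_j$. This gives a tree of *cells* whose leaves are singletons. Cells at different levels are regarded as distinct.

For a suitable $\alpha=O(J'\log(2N))$ with $\alpha\ge1$, a union bound shows that each client is *padded* with probability at least $1/2$. This means that at every level $j$, its cell contains its $\rho'$-ball of radius $D_j/\alpha$. Some tree thus pads at least half of any given set of clients. Repeating gives $O(\log(2N))$ trees and assigns each client a *home* tree in which it is padded.

For a level-$j$ cell $v$, let $P_v$ be the weight of the clients in $v$ whose home is that tree. Put $a_v=P_vD_j$.

**Tasks.** A task consists of disjoint cells, a target and a tolerance. A cell is *deficient* while $n_v$ is below the target. While the number of deficient cells exceeds the tolerance, the PS selects
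$$r_t\in\arg\max_{r\in\mathcal R_t}\ \sum_{i\text{ ready, in a deficient cell}}r_i.\tag{7}$$
In example (1), this picks the $M$ fastest such clients.

Let $\lambda=C\log(dg/\varepsilon)$ for a large $C$. The first task has the single cell $\mathcal N$, target $\lambda d$ and tolerance 0.

For each tree, each level $j\ge1$ and each $a\in\{\varepsilon/N,2\varepsilon/N,4\varepsilon/N,\dots\}$, the level-$j$ cells with $a_v\in[a,2a)$ form a *bucket*. Put $\kappa=\alpha\varepsilon/a$. Each nonempty bucket has one task for every power of two $s$ with $1\le s\le2N$, with
$$\text{target }\lambda d/s,\qquad\text{tolerance }16\kappa^2/s+2(s-1).\tag{8}$$
The PS executes these $\tilde O(1)$ tasks one after another, and then $\mathrm{Agg}$ ends.

Call a window *good* if $\Phi_g(I)<\varepsilon$, and *bad* otherwise.

**Lemma 5.** The slots used by $\mathrm{Agg}$, whether or not it finishes, can be partitioned into $\tilde O(1)$ bad windows.

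*Proof.* Divide each task into $O(\log(2N))$ *epochs*. In an epoch, the number of deficient cells at the start of each slot lies in $(n/2,n]$ for a fixed power of two $n$. We take $s=1$ for the first task.

While a cell $v$ is deficient, its ready clients receive total rate at most $B(\lambda d/s+|v|)+2|v|$. This accounts for complete probes, partial probes, rounding of rates to bits, and the final slot. So the objective in (7), summed over an epoch, is at most
$$B\lambda dn/s+3BN.\tag{9}$$

We claim that each good window inside the epoch contributes at least $\max\{d,dn/(8s)\}$ to this sum. For the first task, $Q_g(\mathcal N)=g\ge\varepsilon$. Some schedule therefore gives fresh service $d$ to $\mathcal N$, and (7) does at least as well.

For any other task, let $U$ be the set of cells deficient at the start of the window's last slot. Form $\lfloor|U|/s\rfloor$ groups of $s$ cells each. By (8), there are at least $|U|/(2s)$ such groups. Put all remaining clients in one more group.

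Let $Q'$ denote $Q_g$ computed with $\rho'$. Padding gives $Q'(A)\ge sa/\alpha$ for each group of $s$ cells. Also $Q'(A)\le Q_g(A)+\varepsilon p(A)$. Since the window is good, some schedule satisfies
$$\sum_{A\text{ starved}}Q'(A)^2\le4\varepsilon^2.$$
This schedule starves at most $4\kappa^2/s^2<|U|/(4s)$ of the groups of $s$ cells. So it gives fresh service $d$ to more than $|U|/(4s)$ of them, and in particular to at least one.

The cells in $U$ are deficient throughout the window. Fresh service goes only to ready clients, because the $e_i$ are nondecreasing. Hence (7) does at least as well in every slot, which proves the claim.

By (9) and $d\ge N$, an epoch contains $O(B\lambda)$ disjoint good windows. At most one of a family of disjoint windows crosses each epoch boundary. So the whole operation contains $\tilde O(1)$ disjoint good windows.

Now repeatedly remove the shortest good prefix of its slots. Each such prefix is a bad window followed by one slot, and single slots are bad. The remainder is empty or bad. ∎

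### C. Gradient Compression Strategy

**Encoding.** Each client rounds its coordinates to the nearest multiples of $\varepsilon/\sqrt d$. This changes the weighted mean by at most $\varepsilon/2$. From now on $\theta_i$ denotes the rounded vector, so $\|\theta_i-\theta_j\|\le3\rho'(i,j)$.

Each cell $w$ has an independent shared shift $\sigma_w$, uniform modulo $d$. A *width* is $d$ or a power of two below $d$. For every cell $w\ni i$ of every tree and every width $\ell$, a probe of client $i$ contains two coordinates of $\theta_i$, called a *reference* and a *measurement*. Each has index $\sigma_w+o$ modulo $d$, with an independent shared offset $o$ uniform on $\{1,\dots,\ell\}$. Thus $B=\tilde O(1)$. The numbers of received probes do not depend on the shifts or offsets.

**References.** If $n_w\ge\lambda$, let $\ell_w$ be the largest width that is at most $n_w/\lambda$. Call $w$ *saturated* if $n_w\ge\lambda d$, in which case $\ell_w=d$. The roots are saturated, and so are all ancestors of saturated cells.

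For each of the $\ell_w$ positions following $\sigma_w$, choose uniformly among the width-$\ell_w$ references of $w$ that hit it, and store the value in a vector $Y_w$. If any position is missed, $\mathrm{Agg}$ returns 0. This happens with probability at most $de^{-\lambda}$ per cell, and so at most $\varepsilon/g$ in total.

**Corrections.** Each unsaturated cell is either *kept* or *dropped*. In a bucket with $\kappa<N$, let $s_*\le2N$ be the least power of two that is at least $\max\{1,\kappa\}$, and keep the unsaturated cells with $n_v\ge\lambda d/s_*$. Drop all other unsaturated cells, including those in no bucket.

A kept cell $v$ with parent $w$ has $n_w\ge n_v\ge\lambda$. Define
$$Z_v=\frac d{n_v}\sum_{\text{probes from }v}(\theta_i[c]-Y_w[c])\,\mathbf e_c.$$
Here $i$ is the sender, $c$ is the index of the probe's measurement for $(w,\ell_w)$, and $\mathbf e_c$ is the coordinate vector.

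Let $w(i)$ be the deepest saturated cell containing $i$ in its home tree. The operation returns
$$\sum_ip_iY_{w(i)}+\sum_{v\text{ kept}}P_vZ_v.\tag{10}$$

**Lemma 6.** The expected norm of the error of $\mathrm{Agg}$ is $\tilde O(\varepsilon)$.

*Proof.* Rounding and missed positions contribute $O(\varepsilon)$. Condition on no position being missed. This preserves independence across cells. By symmetry, each entry of $Y_w$ comes from a uniformly random probe of $w$, independent of $\sigma_w$.

Put $\bar\theta_v=Y_v$ if $v$ is saturated. Otherwise let $\bar\theta_v$ be the average of the senders' vectors over the probes of $v$, or any member's vector if $n_v=0$. At a leaf $\{i\}$, this is $\theta_i$. Writing $v^+$ for the parent of $v$, telescoping gives
$$\sum_ip_i\theta_i=\sum_ip_iY_{w(i)}+\sum_{v\text{ unsaturated}}P_v(\bar\theta_v-\bar\theta_{v^+}).\tag{11}$$

Fix a tree and a level $j\ge1$. For a cell $w$ at level $j-1$, a client $i\in w$ and a fixed offset $o\le\ell_w$, averaging over the shift gives
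$$\mathbb E(\theta_i[\sigma_w+o]-Y_w[\sigma_w+o])^2\le36D_j^2/d.\tag{12}$$
Let $\mathcal G$ consist of all shifts and reference vectors. The difference between (10) and (11) at level $j$ has three parts.

*Measurement noise.* Given $\mathcal G$, the summands of all the $Z_v$ are independent. By (12), the sum $\sum_{v\text{ kept}}P_v(Z_v-\mathbb E[Z_v\mid\mathcal G])$ has second moment at most $36\sum_{\text{kept}}a_v^2d/n_v$.

*Reference noise.* For $w=v^+$, the conditional mean $\mathbb E[Z_v\mid\mathcal G]$ is $d/\ell_w$ times the restriction of $\bar\theta_v-Y_w$ to the $\ell_w$ stored positions. If $w$ is saturated, this equals $\bar\theta_v-\bar\theta_w$.

Otherwise it has mean $\bar\theta_v-\bar\theta_w$, and by (12) its second moment is at most $36D_j^2d/\ell_w$. The combined contribution of the kept children of $w$ therefore has variance at most
$$36D_j^2\frac d{\ell_w}\Big(\sum_vP_v\Big)^2\le72\lambda\sum_v\frac{a_v^2d}{n_v}.$$
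We used $\ell_w\ge n_w/(2\lambda)$, $n_w\ge\sum_vn_v$ and Cauchy–Schwarz. Different parents contribute independently.

*Dropped cells.* The diameter bound and (12) give $\mathbb E\|\bar\theta_v-\bar\theta_{v^+}\|\le6D_j$. So dropped cells contribute at most $6\sum_{\text{dropped}}a_v$.

The expected error at this level is therefore at most
$$6\sum_{\text{dropped}}a_v+C\Big(\sum_{\text{kept}}a_v^2\,\frac{\lambda d}{n_v}\Big)^{1/2}.\tag{13}$$

Cells in no bucket add at most $\varepsilon$ to the first sum. A bucket with $\kappa\ge N$ adds at most $2aN\le2\alpha\varepsilon$. In any other bucket, task (8) with $s=s_*$ leaves at most $20\kappa$ dropped cells, which add at most $40\alpha\varepsilon$.

Each kept cell satisfies $\lambda d/(2s)\le n_v<\lambda d/s$ for some power of two $s<s_*$, and such an $s$ is smaller than $\kappa$. By (8), a bucket adds to the second sum at most
$$4a^2\sum_{s<s_*}2s\,(16\kappa^2/s+2s)=O(\alpha^2\varepsilon^2\log(2N)).$$
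There are $\tilde O(1)$ buckets, levels and trees, so summing (13) proves the lemma. ∎

### D. Convergence Guarantee

**Theorem 2.** Let Assumptions 1–3 hold and $d\ge2N$. On every trace and for every $T$, the online Algorithm 1 satisfies
$$\mathbb E\|\nabla F(\hat x)\|\le C\log^C(dT)\cdot\mathcal E.$$

*Proof.* Let $\nu$ be the first run that is unfinished at time $T$. It depends only on the trace and the known parameters. Every call takes at least one slot, so $4^{\nu-1}\le T$. Hence $g/\varepsilon\le4T$ in every call, and $\tilde O$ hides only powers of $\log(dT)$. The inputs to $\mathrm{Agg}$ are admissible by Assumptions 1–3, since $\|x_k-x_{k-h}\|\le h\varepsilon/L$.

Consider a finished run with parameter $\varepsilon$. The error $\xi_k-\nabla F(x_k)$ is a sum of at most $1+\log_2K$ aggregation errors. Each call uses fresh randomness, so Lemma 6 bounds its expected norm by $\tilde O(\varepsilon)$. Define $x_K$ by one more step. Smoothness gives
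$$F(x_{k+1})\le F(x_k)-\frac\varepsilon L\Big(\|\nabla F(x_k)\|-2\|\xi_k-\nabla F(x_k)\|\Big)+\frac{\varepsilon^2}{2L}.$$
Sum this over $k<K=L\Delta/\varepsilon^2$. The stored point has expected gradient norm $\tilde O(\varepsilon)$. Thus the output has error $\tilde O(\varepsilon^{(\nu)})$. For $\nu=0$, this follows from Assumption 2.

The heights of the calls in a run with parameter $\varepsilon$ sum to at most
$$\sqrt{L\Delta}+\varepsilon K\log_2K=\tilde O(L\Delta/\varepsilon).$$
Apply Lemma 5 to every call in runs $0,\dots,\nu$. This partitions $\{1,\dots,T\}$ into windows with
$$\Phi_{g_k}(I_k)\ge\varepsilon^{(\nu)},\qquad\sum_kg_k=\tilde O(L\Delta/\varepsilon^{(\nu)}).$$
By (3), $\varepsilon^{(\nu)}=\tilde O(\mathcal E)$. ∎

**Corollary 1.** If Assumption 4 holds and $\mathcal E=O(\rho_0)$, then the online and clairvoyant minimax errors both equal $\mathcal E$ up to factors polylogarithmic in $dT$.

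**Remark.** The protocol never computes $\mathcal E$, and its encoder does not depend on the trace. A client's compression ratio is set by the length of the prefix it gets to send. Rule (7) thus decides selection and compression together.

## VI. Performance Evaluation

We evaluate (3) analytically in two networks without computation delay. The values are achievable up to logarithms by Theorem 2, and are optimal up to logarithms under the conditions of Corollary 1.

**Effect of client geometry.** Let $N=n^k$ equally weighted clients, with $n\ge2$, form a regular grid in $[0,\zeta]^k$ with the maximum norm. One freely chosen client sends a bit in each slot. Constants in this example depend on $k$.

Consider a window with $\mu=\lfloor|I|/d\rfloor$ between 1 and a small constant times $N$. Then
$$\Phi_g(I)\asymp\mu^{-1/2}\min\{g,\zeta\mu^{-1/k}\}.$$
For the upper bound, serve the $\mu$ heaviest groups. Each other group has $p(A)\le1/\mu$, and counting grid points in a ball gives $Q_g(A)\lesssim p(A)\min\{g,\zeta p(A)^{1/k}\}$. For the lower bound, cut the grid into between $2\mu$ and $O(\mu)$ nearly equal subcubes. At most $\mu$ of them can be served. For $\mu\ge N$, we have $\Phi_g(I)=0$.

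Let $\varepsilon\le\min\{\zeta,\sqrt{L\Delta}\}$ and $g\ge\varepsilon$. The longest bad window then has length of order $d\min\{g^2/\varepsilon^2,(\zeta/\varepsilon)^{2k/(k+2)},N\}$. Maximize length per unit height over $g\le L\Delta/\varepsilon$ in (3). The cut value falls below $\varepsilon$ after
$$T\asymp d\,\frac{L\Delta}{\varepsilon^2}\,\min\Big\{\sqrt N,\ \Big(\frac\zeta\varepsilon\Big)^{k/(k+2)},\ \frac{L\Delta}{\varepsilon^2}\Big\}$$
bits. In a large population, the dimension $k$ of the client geometry can therefore determine the traffic, independently of $N$.

**Effect of network dynamics.** Take two clients of weight $1/2$ at distance at least $\sqrt{L\Delta}$. Exactly one is connected in each slot, at rate 1.

If they alternate, every window of length at least $2d$ has $\Phi_g=0$. A partition with positive value then has at least $T/(2d)$ windows, so $\mathcal E\le\sqrt{2dL\Delta/T}$.

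If one client is connected for the first half of the time and the other for the second half, use these two windows with $g=\sqrt{L\Delta}$. This gives $\mathcal E\ge\sqrt{L\Delta}/2$ for every even $T$. The two traces have the same average bandwidths, so those averages cannot determine the attainable accuracy.

## VII. Conclusion

For smooth nonconvex FL in high dimension with separated clients, the cut value (3) determines the minimax error of joint selection and compression up to polylogarithmic factors. This holds on every trace of our model, and an online protocol attains it.

The results use exact gradients, known dissimilarity bounds and a free downlink. The limit $M$ in (1) restricts simultaneous uploads, so FedCG's rule of one fixed cohort per round is covered by the lower bound but is not obeyed by our protocol. We have not optimized the logarithmic factors, which are large, and we report no experiments.
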